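# Mean-field posteriors for deep linear networks: reach and limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field approximations ignore posterior correlations between the weights of a Bayesian neural network. It has been hypothesised that depth makes up for this, because a product of mean-field layers has correlated entries. For linear networks, three layers are known to produce every matrix normal distribution, but it was not known whether further depth produces every Gaussian. We show that it does not, and determine exactly which Gaussians are reached. Over all depths, widths and marginal distributions of the weights, a Gaussian can be approximated in a Wasserstein distance of any order $p>0$ if and only if its covariance is a sum of Kronecker products of positive semidefinite matrices. Three layers then represent it exactly. The same restriction holds for dropout and for Kronecker-factored layers. We use this to find the large-sample limit of the best deep mean-field approximation to a posterior. For softmax classification with at least three classes, the approximation error is positive for almost every true parameter. It equals $\log\beta+O(1)$ when the logits have scale $\beta$, and a single layer does equally well up to a constant.

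## 1. Introduction

Hinton & van Camp (1993) proposed to approximate the posterior of a neural network by a distribution with independent weights. This mean-field approximation remains a standard choice (Blundell et al., 2015), although true posteriors are strongly correlated.

Farquhar et al. (2020) argued that depth can replace these correlations. They made two hypotheses: that a full-covariance distribution can be imitated in function space by a deeper mean-field network, and that the true posterior can be approximated in the same way. Their case for the first begins with linear networks. Three mean-field layers can correlate any two entries of the product matrix, and can express any matrix normal distribution. More than this is expressible (Farquhar, 2022), but how much more was left undetermined. We answer two questions for linear networks:

(a) which Gaussian distributions can be approximated when depth and width are unrestricted;

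(b) how close the best such network comes to the true posterior.

Existing negative results do not address these questions. Those of Foong et al. (2020) concern one hidden layer, and their restriction on the variational family disappears with a second. Coker et al. (2022) and Zhang & Randrianarisoa (2026) study the maximiser of the evidence lower bound, and not the set of distributions available to it. We know of no earlier restriction on this set that holds at every depth and width.

Section 3 answers (a). The relevant covariances are those called separable in quantum information theory. The main difficulty is that the covariance of a deep product can be dominated by rare events, and so need not reflect its typical behaviour. We overcome this with an entropy bound that does not depend on the number of weights.

Section 4 answers (b) by a Bernstein–von Mises theorem for the union of all architectures. Section 5 applies it to multiclass classification, where the largest posterior uncertainty, that in the overall confidence of the classifier, is of a kind that mean-field layers cannot isolate.

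## 2. Background

We equip $\mathbb R^{m\times n}$ with the Frobenius inner product and norm, and put $d=mn$. The operator $Z\mapsto\langle A,Z\rangle A$ is written $A\otimes A$, so that $\operatorname{Cov}(W)=\mathbb E[(W-\mathbb EW)\otimes(W-\mathbb EW)]$.

A linear network computes $x\mapsto Wx$, where $W=W_L\cdots W_1\in\mathbb R^{m\times n}$. Its distribution in function space is thus the law of $W$.

Call a random matrix $B$ an *$r$-block* if $\operatorname{rank}(B-B')\le r$ almost surely, where $B'$ is an independent copy of $B$. A network is *$r$-factorised* if each layer is a finite sum of $r$-blocks and all the blocks are independent. Let $\mathcal Q_r$ be the set of laws of $W$ over all $r$-factorised networks, of any depth and hidden widths.

A deterministic matrix, a single entry, a row and a column are all 1-blocks, whatever their distributions. Hence $\mathcal Q_1$ covers:

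- mean-field distributions with arbitrary marginals;
- Bernoulli and Gaussian dropout (Gal & Ghahramani, 2016; Kingma et al., 2015);
- distributions that factorise over the neurons;
- matrix normal layers (Louizos & Welling, 2016), which are a constant plus independent Gaussian multiples of fixed rank-one matrices.

The class $\mathcal Q_r$ also allows arbitrary dependence within groups of $r$ neurons of a layer. It is closed under $W\mapsto aW+M$ for $a\in\mathbb R$ and fixed $M$, since extra deterministic units can carry the input to the last layer.

All Kullback–Leibler (KL) divergences below are between laws of $W$. By data processing, our lower bounds also hold for divergences between laws of the weights. Our upper bounds concern function space only.

## 3. Distributions expressible at any depth

Define
$$\mathcal K_r:=\Big\{\sum_{i=1}^hA_i\otimes A_i:\ h\in\mathbb N,\ \operatorname{rank}A_i\le r\Big\}.$$
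This convex cone contains the identity. It is closed, because it is generated by a compact set of operators of trace one. By Carathéodory's theorem, $h\le d(d+1)/2$ terms suffice.

The elements of $\mathcal K_1$ are the sums of Kronecker products of positive semidefinite matrices. They are the real versions of the separable states of Werner (1989); see Caves et al. (2001). The cone $\mathcal K_r$ corresponds to Schmidt number at most $r$ (Terhal & Horodecki, 2000).

### 3.1. Exact representation

**Theorem 1.** *If $Q\in\mathcal Q_r$ has a finite second moment, then $\operatorname{Cov}(Q)\in\mathcal K_r$. Conversely, for any $M$ and any $\Sigma\in\mathcal K_r$, the law $\mathcal N(M,\Sigma)$ is realised by an $r$-factorised network with three layers. For $r=1$, its weights can be taken to be independent Gaussians, some with zero variance.*

Proofs are deferred to the appendix. The first assertion parallels the fact that composition preserves entanglement-breaking channels (Horodecki et al., 2003).

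Since the $2\times2$ minors of a rank-one matrix vanish, every covariance in $\mathcal K_1$ satisfies
$$\operatorname{Cov}(W_{ia},W_{jb})=\operatorname{Cov}(W_{ib},W_{ja}).\tag{1}$$
For $m,n\ge2$, almost every covariance is therefore outside $\mathcal K_1$.

With two mean-field layers, both sides of (1) vanish when $i\ne j$ and $a\ne b$, as the entries involved depend on disjoint sets of weights. The set of mean-field covariances thus grows up to depth three and no further.

### 3.2. Approximation

The hypothesis of Farquhar et al. (2020) asks only for a similar distribution, and Theorem 1 does not exclude this. Suppose $Q_j\to P$ weakly. Even if the second moments are bounded, rare events can make $\operatorname{Cov}(Q_j)$ converge to $\operatorname{Cov}(P)$ plus a positive semidefinite term. Every covariance can be completed in this way to a multiple of the identity, which lies in $\mathcal K_1$. Our main result shows that networks cannot exploit this.

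**Theorem 2.** *Let $Q_j\in\mathcal Q_r$ converge weakly to a law $P$ with a finite second moment. Assume that $\log(1+\|W\|)$ is uniformly integrable under $(Q_j)$. Then $\operatorname{Cov}(P)\in\mathcal K_r$.*

The assumption holds whenever $\sup_j\mathbb E_{Q_j}\|W\|^p<\infty$ for some $p>0$. The networks need not have a mean, and nothing is assumed about the moments of individual layers. The theorem follows from a bound in which neither depth nor width appears.

**Proposition 3.** *Let $W$ have a law in $\mathcal Q_r$. For $R>0$, put $Y=W\,\mathbb I\{\|W\|\le R\}$ and*
$$\tau_R=R^2\,\mathbb E\big[(1+\log(\|W\|/R))\,\mathbb I\{\|W\|>R\}\big].$$
*There is $\Sigma\in\mathcal K_r$ such that, in trace norm,*
$$\|\operatorname{Cov}(Y)-\Sigma\|_1\le C_d\sqrt{\tau_R\operatorname{Tr}\operatorname{Cov}(Y)},$$
*where $C_d$ depends only on $d$.*

The proof reveals the blocks in order, starting from the input. Resampling a block leaves the network unchanged on a subspace of inputs of codimension at most $r$, and this subspace is known before the later blocks are revealed. Truncation disturbs this property, but the total disturbance is controlled by the information that the blocks carry about the tail of $W$.

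Write $\mathsf W_p$ for the optimal transport cost with cost function $\|W-W'\|^p$.

**Corollary 4.** *Let $\gamma=\mathcal N(M,\Sigma)$.*

*(i) For each $p>0$, $\inf_{Q\in\mathcal Q_r}\mathsf W_p(Q,\gamma)=0$ if and only if $\Sigma\in\mathcal K_r$.*

*(ii) If $\Sigma\notin\mathcal K_r$, there is $c>0$ with the following property. If an $r$-factorised network has depth $L$, jointly Gaussian weights, and total variation distance $\varepsilon$ from $\gamma$, then $L\varepsilon\log(e/\varepsilon)\ge c$.*

We have not been able to remove the logarithmic tail condition from Theorem 2. Part (ii) is what we can prove without it.

## 4. Best approximation of the posterior

For a positive definite operator $F$, define
$$\Gamma_r(F):=\min_{\Sigma\in\mathcal K_r,\ \Sigma\succ0}\tfrac12\big[\operatorname{Tr}(F\Sigma)-\log\det(F\Sigma)-d\big].\tag{2}$$
The objective is strictly convex with compact sublevel sets, so it has a unique minimiser $\Sigma_r(F)$. Optimising over the scale of $\Sigma$ gives $\operatorname{Tr}(F\Sigma_r(F))=d$. We have $\Gamma_r(F)=0$ exactly when $F^{-1}\in\mathcal K_r$.

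### 4.1. Gaussian posteriors

**Proposition 5.** *The minimum of $\mathrm{KL}(Q\,\|\,\mathcal N(M,F^{-1}))$ over $Q\in\mathcal Q_r$ is $\Gamma_r(F)$, and is attained only at $\mathcal N(M,\Sigma_r(F))$.*

*Suppose $\kappa>0$ and $\langle A,FA\rangle\ge\kappa\|A\|^2$ whenever $\operatorname{rank}A\le r$. Then*
$$\operatorname{Tr}\Sigma\le\operatorname{Tr}(F\Sigma)/\kappa\quad\text{for all }\Sigma\in\mathcal K_r,\tag{3}$$
$$d\log\kappa\le2\Gamma_r(F)+\log\det F\le d\log\|F\|_{\mathrm{op}}.\tag{4}$$

The upper bound in (4) is achieved by one layer with isotropic Gaussian weights. Depth and width can therefore improve on that approximation by at most $\frac d2\log(\|F\|_{\mathrm{op}}/\kappa)$.

Inequality (3) can force the variance to collapse in directions that the data never measure. The next example uses the counting argument behind unextendible product bases (Bennett et al., 1999).

**Proposition 6.** *Let $u_i\in\mathbb R^m$ and $x_i\in\mathbb R^n$, $1\le i\le m+n-1$, be such that any $m$ of the $u_i$ and any $n$ of the $x_i$ are linearly independent. Give $W$ a standard Gaussian prior, and observe each $u_i^\top Wx_i$ with independent $\mathcal N(0,1/N)$ noise. If $F$ is the posterior precision, then as $N\to\infty$,*
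$$\operatorname{Tr}\Sigma_1(F)=O(1/N),\qquad\Gamma_1(F)=\tfrac12(m-1)(n-1)\log N+O(1).$$

After $m+n-1$ accurate measurements, the best mean-field network is nearly certain about all $mn$ parameters. The true posterior still equals the prior in $(m-1)(n-1)$ directions.

### 4.2. The large-sample limit

Call a sequence of posteriors $\Pi_N$ *regular with information $F\succ0$* if there are centres $\hat W_N$ for which the law $\pi_N$ of $\sqrt N(W-\hat W_N)$ satisfies:

1) on each ball, $\pi_N$ eventually has a density, which converges uniformly to that of $\mathcal N(0,F^{-1})$;

2) $\limsup_N\int e^{\|z\|}\,\pi_N(\mathrm dz)<\infty$.

**Theorem 7.** *If $(\Pi_N)$ is regular with information $F$, then*
$$\lim_{N\to\infty}\ \inf_{Q\in\mathcal Q_r}\mathrm{KL}(Q\,\|\,\Pi_N)=\Gamma_r(F).$$
*If $Q_N\in\mathcal Q_r$ and $\mathrm{KL}(Q_N\|\Pi_N)\to\Gamma_r(F)$, then the law of $\sqrt N(W-\hat W_N)$ under $Q_N$ converges weakly to $\mathcal N(0,\Sigma_r(F))$.*

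For a single mean-field layer, the corresponding limit has diagonal covariance (Wang & Blei, 2019), and our proof follows the same variational limit strategy. Here the architecture and the weight distributions may change arbitrarily with $N$. A bound on the divergence need not control second moments, because the negative log-likelihood may grow only linearly. This is why Theorem 2 is needed.

## 5. Softmax classification

Regression with fully observed outputs and a constant noise covariance has a Kronecker product as its Fisher information, so $\Gamma_1=0$. Classification behaves differently.

Let $n\ge m\ge2$, and consider the classes $0,\dots,m$ with probabilities
$$p_k(x)\propto\exp(w_k^\top x),$$
where $w_0=0$ and $w_1,\dots,w_m$ are the rows of $W$. A network with $m+1$ outputs reduces to this form through a deterministic last layer. Assume that the inputs have a bounded, compactly supported density, which is bounded away from zero near the origin. Let $F_W$ be the Fisher information at $W$.

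Suppose that the data are i.i.d. from the model at $W^*$, and that the prior on $W$ is a probability measure with a positive continuous density near $W^*$. The posteriors are then almost surely regular with information $F_{W^*}$ (Lemma 10). When $W^*$ has rank $m$, this includes the priors induced by i.i.d. centred Gaussian weights with hidden widths at least $m$.

**Theorem 8.** *(i) For Lebesgue almost every $W^*$, $\Gamma_1(F_{W^*})>0$.*

*(ii) Let $V$ have rank $m$, let $1\le r<m$, and put $F=F_{\beta V}$. As $\beta\to\infty$,*
$$\Gamma_r(F)=\log\beta+O(1),\qquad\langle V,F^{-1}V\rangle=\Theta(\beta^3),\qquad\langle V,\Sigma_r(F)V\rangle=O(\beta).$$

Moving along $V$ changes the confidence of the classifier and leaves its decision boundaries fixed. This direction is the hardest to estimate, as is known for two classes (Hsu & Mazumdar, 2024). With two classes it has rank one and causes no obstruction. With three or more, a mean-field network cannot fluctuate along it without also moving the boundaries. The optimal approximation consequently underestimates this variance by a factor of order at least $\beta^2$.

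The condition $r<m$ is sharp. The cone $\mathcal K_m$ contains every covariance, so $\Gamma_m=0$.

## 6. Conclusion

We have determined which Gaussian distributions deep mean-field linear networks can approximate, and how close these networks come to a regular posterior. Three layers reach all of these Gaussians. The remaining ones require dependence between several neurons, and for softmax classification the size of the dependent groups must grow with the number of classes. In Wasserstein distance and KL divergence respectively, both depth hypotheses thus fail for linear networks.

Our results do not contradict the approximation theorems for nonlinear networks (Farquhar et al., 2020; Foong et al., 2020). They do apply to the Jacobian of a ReLU network whose activation pattern is held fixed, since the gates are then deterministic layers. It remains open whether the tail condition in Theorem 2 is necessary, and which non-Gaussian laws with covariance in $\mathcal K_r$ can be approximated.

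# Appendix

## A. Proofs for Section 3

*Notation used throughout this section.* Number the blocks $B_1,\dots,B_T$ so that those of $W_1$ come first, then those of $W_2$, and so on. Let $(B_t')$ be an independent copy of the sequence, and let $W^{(t)}$ be the product obtained on replacing $B_t$ by $B_t'$. Put
$$\mathcal F_t=\sigma(B_1,\dots,B_t),\qquad\mathcal G_t=\sigma(B_1,\dots,B_t,B_t').$$
The constant $C_d$ may change from line to line.

*Proof of Proposition 3.* By scaling, take $R=1$. We may assume $\tau_1<\infty$. Let $Y^{(t)}$ be the truncation of $W^{(t)}$, and set
$$D_t=\mathbb E[Y-Y^{(t)}\mid\mathcal G_t].$$
Given $\mathcal F_{t-1}$, this is the difference of two independent copies of the centred increment $\mathbb E[Y\mid\mathcal F_t]-\mathbb E[Y\mid\mathcal F_{t-1}]$. Orthogonality of martingale increments gives
$$\operatorname{Cov}(Y)=\tfrac12\sum_t\mathbb E[D_t\otimes D_t].\tag{5}$$

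If $B_t$ belongs to layer $l$, then
$$W-W^{(t)}=W_L\cdots W_{l+1}(B_t-B_t')W_{l-1}\cdots W_1.$$
Let $O_t$ be the orthogonal projection of $\mathbb R^n$ onto the kernel of $(B_t-B_t')W_{l-1}\cdots W_1$. It is $\mathcal G_t$-measurable, and almost surely
$$\operatorname{rank}(I-O_t)\le r,\qquad WO_t=W^{(t)}O_t.\tag{6}$$

Put $\tilde D_t=D_t(I-O_t)$ and $\Sigma=\frac12\sum_t\mathbb E[\tilde D_t\otimes\tilde D_t]$. Since $\mathcal K_r$ is a closed convex cone, $\Sigma\in\mathcal K_r$. As $\|\tilde D_t\|\le\|D_t\|$, we have
$$\|D_t\otimes D_t-\tilde D_t\otimes\tilde D_t\|_1\le2\|D_tO_t\|\,\|D_t\|.$$
By (5) and the Cauchy–Schwarz inequality, it remains to prove
$$\sum_t\mathbb E\|D_tO_t\|^2\le C_d\tau_1.\tag{7}$$
Let $p=\mathbb P(\|W\|>1)$. If $p=0$, then (6) gives $D_tO_t=0$. Assume $p>0$.

For $j\ge0$, let $q_j(W)$ round every entry of $W$ down to a multiple of $2^{-j}/\sqrt d$. Then $\|W-q_j(W)\|\le2^{-j}$. For $j\ge1$, $q_{j-1}(W)$ is a function of $q_j(W)$ and lies within $2^{-j}$ of it. Define the discrete variable
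$$Z_j=\begin{cases}q_j(W),&\|W\|>1,\\ \star,&\|W\|\le1.\end{cases}$$

Let $\chi$ be the nearest-point projection onto the unit ball of $\mathbb R^{m\times n}$, which is 1-Lipschitz. For any orthogonal projection $O$, telescoping gives
$$\chi(WO)=YO+\sum_{j\ge0}\varphi_j(Z_j,O).\tag{8}$$
Here $\varphi_j(\star,O)=0$, while on $\{\|W\|>1\}$,
$$\varphi_0=\chi(q_0(W)O),\qquad\varphi_j=\chi(q_j(W)O)-\chi(q_{j-1}(W)O)\quad(j\ge1).$$
In particular $\|\varphi_j\|\le2^{-j}$, uniformly in $O$.

Apply (8) with $O=O_t$ to both $W$ and $W^{(t)}$. The left-hand sides agree by (6). Subtract, and condition on $\mathcal G_t$, which fixes $O_t$. This gives
$$\|D_tO_t\|\le\sum_{j\ge0}2^{-j}U_{t,j},\qquad U_{t,j}:=\sum_{z\ne\star}\big|\mathbb P(Z_j=z\mid\mathcal G_t)-\mathbb P(Z_j^{(t)}=z\mid\mathcal G_t)\big|,$$
where $Z_j^{(t)}$ is computed from $W^{(t)}$. Let $H_j$ be the entropy of $Z_j$ conditioned on the event $\|W\|>1$. Minkowski's inequality and Lemma 9 yield
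$$\Big(\sum_t\mathbb E\|D_tO_t\|^2\Big)^{1/2}\le\sum_{j\ge0}2^{-j}\sqrt{8p+16pH_j}.\tag{9}$$

Each cell of the coarsest grid contains $2^{jd}$ cells of the $j$th grid, so $H_j\le H_0+jd\log2$. The weights $(1+\|z\|)^{-d-1}$ are summable over the coarsest grid. Bounding entropy by cross-entropy with their normalisation gives
$$H_0\le C_d+(d+1)\,\mathbb E\big[\log(2+\|W\|)\ \big|\ \|W\|>1\big]\le C_d\tau_1/p.$$
Since $p\le\tau_1$, we obtain $8p+16pH_j\le C_d(1+j)\tau_1$. Substitution in (9) proves (7). □

*Proof of Theorem 2.* Take $R$ with $P(\|W\|=R)=0$. By weak convergence, the covariance of $Y$ under $Q_j$ converges to its covariance under $P$. By uniform integrability, $\tau_R$ also converges to its value under $P$. That value is at most $\mathbb E_P[\|W\|^2\,\mathbb I\{\|W\|>R\}]$, because $1+\log s\le s^2$ for $s\ge1$. Proposition 3 therefore gives
$$\operatorname{dist}\big(\operatorname{Cov}_P(Y),\mathcal K_r\big)^2\le C_d\,\mathbb E_P\|W\|^2\;\mathbb E_P\big[\|W\|^2\,\mathbb I\{\|W\|>R\}\big].$$
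Let $R\to\infty$, and use the closedness of $\mathcal K_r$. □

*Proof of Theorem 1.* The first assertion is Theorem 2 for a constant sequence. For the converse, write $\Sigma=\sum_{i\le h}A_i\otimes A_i$ with $A_i=U_iV_i^\top$, where $U_i$ and $V_i$ have $r$ columns. For independent standard normal $\xi_i$,
$$[U_1,\dots,U_h,M]\ \operatorname{diag}(\xi_1I_r,\dots,\xi_hI_r,I_n)\ [V_1,\dots,V_h,I_n]^\top=M+\sum_i\xi_iA_i.\tag{10}$$
The right-hand side has law $\mathcal N(M,\Sigma)$, and the left-hand side is a network of the required form. □

*Proof of Corollary 4.* Convergence in $\mathsf W_p$ implies weak convergence and boundedness of the $p$th moments. Part (i) thus follows from Theorems 1 and 2.

For (ii), we use Theorem 8 of Carbery & Wright (2001) with exponent one. It states that a polynomial $f$ of degree at most $k$ in a Gaussian vector satisfies
$$\mathbb E|f|^{1/k}\;\mathbb P(|f|\le\alpha)\le C\alpha^{1/k}\qquad(\alpha>0),$$
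with an absolute constant $C$.

Suppose that a sequence of networks has $L_j\varepsilon_j\log(e/\varepsilon_j)\to0$. Then $\varepsilon_j\to0$, and $\varepsilon_j>0$ by Theorem 1. There is $R\ge1$ such that eventually $Q_j(\|W\|\le R)\ge\frac12$. Taking $f=\|W\|^2$ and $k=2L_j$ gives
$$\mathbb E_{Q_j}(1+\|W\|)^{1/L_j}\le C':=1+2CR.$$
Couple $W\sim Q_j$ with $G\sim\gamma$ so that they agree outside an event $E_j$ of probability $\varepsilon_j$. By Jensen's inequality,
$$\mathbb E[\log(1+\|W\|)\,\mathbb I_{E_j}]\le L_j\varepsilon_j\log(C'/\varepsilon_j)\to0.$$
Thus $\log(1+\|W\|)$ is bounded by $\log(1+\|G\|)$ plus a term tending to zero in $L^1$, and is uniformly integrable. Theorem 2 gives $\Sigma\in\mathcal K_r$, a contradiction. □

### Auxiliary lemma

Bounding the variation of a martingale of probabilities by an entropy is a known device; see Neyman (2013). Summing information bounds over successively finer quantisations, as in (9), follows Asadi et al. (2018). We need a version localised to a rare event.

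**Lemma 9.** *Let $Z$ be a function of $W$ with countably many values, one of which is $\star$, and let $Z^{(t)}$ be the same function of $W^{(t)}$. Let $p=\mathbb P(Z\ne\star)>0$, and let $H$ be the entropy of $Z$ conditioned on $Z\ne\star$. Put*
$$U_t=\sum_{z\ne\star}\big|\mathbb P(Z=z\mid\mathcal G_t)-\mathbb P(Z^{(t)}=z\mid\mathcal G_t)\big|.$$
*Then $\sum_t\mathbb EU_t^2\le8p+16pH$.*

*Proof.* Put $\rho_t=(\mathbb P(Z=z\mid\mathcal F_t))_{z\ne\star}$ and $p_t=\|\rho_t\|_{\ell^1}$. Let $\bar\rho_t=\rho_t/p_t$, or any probability vector if $p_t=0$. Given $\mathcal F_{t-1}$, the two vectors compared in $U_t$ both have the law of $\rho_t$. Hence
$$\mathbb EU_t^2\le4\,\mathbb E\|\rho_t-\rho_{t-1}\|_{\ell^1}^2.$$
Write $\rho_t-\rho_{t-1}=(p_t-p_{t-1})\bar\rho_{t-1}+p_t(\bar\rho_t-\bar\rho_{t-1})$. Pinsker's inequality and $p_t\le1$ give
$$\|\rho_t-\rho_{t-1}\|_{\ell^1}^2\le2(p_t-p_{t-1})^2+4p_t\,\mathrm{KL}(\bar\rho_t\|\bar\rho_{t-1}).$$
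The martingale $(p_t)$ ends at $\mathbb I\{Z\ne\star\}$, so $\sum_t\mathbb E(p_t-p_{t-1})^2\le p$.

Under $\bar{\mathbb P}=\mathbb P(\cdot\mid Z\ne\star)$, the conditional law of $Z$ given $\mathcal F_t$ is $\bar\rho_t$. The density of $\bar{\mathbb P}$ on $\mathcal F_t$ is $p_t/p$. Consequently
$$\mathbb E\big[p_t\,\mathrm{KL}(\bar\rho_t\|\bar\rho_{t-1})\big]=p\,I_{\bar{\mathbb P}}(Z;B_t\mid B_1,\dots,B_{t-1}).$$
By the chain rule, these mutual informations sum to at most $H$. □

## B. Proofs for Section 4

We use the joint lower semicontinuity of KL under weak convergence, and the Donsker–Varadhan inequality
$$\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g\qquad(g\ge0).\tag{11}$$

*Proof of Proposition 5.* Let $\gamma=\mathcal N(M,F^{-1})$, and let $Q$ be any law with $\mathrm{KL}(Q\|\gamma)<\infty$. Then $Q$ has a density. It has a finite second moment, by (11) with $g$ a small multiple of $\|W\|^2$. Denote its mean by $\mu$ and its covariance by $\Sigma\succ0$. The log density ratio of two Gaussians is quadratic, so
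$$\mathrm{KL}(Q\|\gamma)=\mathrm{KL}(Q\|\mathcal N(\mu,\Sigma))+\tfrac12\langle\mu-M,F(\mu-M)\rangle+\tfrac12\big[\operatorname{Tr}(F\Sigma)-\log\det(F\Sigma)-d\big].\tag{12}$$
The first assertion now follows from Theorem 1.

Summing $\kappa\|A_i\|^2\le\langle A_i,FA_i\rangle$ proves (3). It follows that $\operatorname{Tr}\Sigma_r(F)\le d/\kappa$, and hence $\det\Sigma_r(F)\le\kappa^{-d}$. Since $2\Gamma_r(F)=-\log\det(F\Sigma_r(F))$, this is the lower bound in (4). For the upper bound, substitute $\Sigma=I/\|F\|_{\mathrm{op}}$ in (2). □

*Proof of Proposition 6.* Here $F=I+N\sum_iX_i\otimes X_i$ with $X_i=u_ix_i^\top$. If $a,b\ne0$, then $a$ is orthogonal to at most $m-1$ of the $u_i$, and $b$ to at most $n-1$ of the $x_i$. Thus $\langle X_i,ab^\top\rangle\ne0$ for some $i$. By compactness, Proposition 5 applies with $\kappa=cN$ for a constant $c>0$.

For a fixed $i$, choose $a\ne0$ orthogonal to $m-1$ of the $u_j$ with $j\ne i$. Choose $b\ne0$ orthogonal to $x_j$ for the remaining $n-1$ indices $j\ne i$. Then $ab^\top$ is orthogonal to every $X_j$ except $X_i$, so the $X_i$ are linearly independent. Hence $\det F=\Theta(N^{m+n-1})$ and $\|F\|_{\mathrm{op}}=O(N)$. Apply (3) and (4). □

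*Proof of Theorem 7.* The class $\mathcal Q_r$ is invariant under the rescaling, so we work with $\pi_N$. Condition 1 implies that $\pi_N\to\gamma:=\mathcal N(0,F^{-1})$ weakly.

Take $Q_N\in\mathcal Q_r$ and a subsequence along which $\mathrm{KL}(Q_N\|\pi_N)$ has a finite limit $\ell$. Condition 2 and (11) show that $\mathbb E_{Q_N}\|z\|$ is eventually bounded. A further subsequence therefore converges weakly to some $P$, with $\log(1+\|z\|)$ uniformly integrable. Lower semicontinuity gives $\mathrm{KL}(P\|\gamma)\le\ell$, so $P$ has a finite second moment.

Theorem 2 now gives $\operatorname{Cov}(P)\in\mathcal K_r$. By (12), $\ell\ge\Gamma_r(F)$, and equality forces $P=\mathcal N(0,\Sigma_r(F))$. This proves the lower bound and the assertion about $Q_N$.

For the upper bound, represent $\gamma_r:=\mathcal N(0,\Sigma_r(F))$ by (10). Condition each $\xi_i$ on $|\xi_i|\le b$, and call the resulting law $Q^b$. It lies in $\mathcal Q_r$ and has compact support. Also $Q^b\le\gamma_r/a_b$, where $a_b\to1$ is the probability of the conditioning event. By Condition 1,
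$$\lim_N\mathrm{KL}(Q^b\|\pi_N)=\mathrm{KL}(Q^b\|\gamma)\le-\log a_b+\mathbb E_{Q^b}\log\frac{\mathrm d\gamma_r}{\mathrm d\gamma}.$$
The right-hand side tends to $\mathrm{KL}(\gamma_r\|\gamma)=\Gamma_r(F)$ as $b\to\infty$. □

## C. Proofs for Section 5

For a matrix $A$ with rows $a_1,\dots,a_m$, put $a_0=0$. The Fisher information is given by
$$\langle A,F_WA\rangle=\sum_{0\le k<l\le m}\mathbb E\big[p_k(x)p_l(x)\,((a_k-a_l)^\top x)^2\big],\tag{13}$$
and is positive definite. Write $\mathrm{pr}_V$ and $\mathrm{pr}_\perp$ for the orthogonal projections onto $\mathbb RV$ and its complement. Constants $c,C>0$ do not depend on $\beta$.

*Proof of Theorem 8.* We start with (ii). Lemma 11 gives
$$\det F=\Theta(\beta^{-d-2}),\qquad\|F\|_{\mathrm{op}}=O(\beta^{-1}),\qquad\langle V,F^{-1}V\rangle=\Theta(\beta^3).$$
No nonzero multiple of $V$ has rank at most $r$. By compactness, $\|\mathrm{pr}_\perp A\|\ge c\|A\|$ whenever $\operatorname{rank}A\le r$. Proposition 5 thus applies with $\kappa=c/\beta$. Now (4) gives $\Gamma_r(F)=\log\beta+O(1)$, and (3) gives $\operatorname{Tr}\Sigma_r(F)=O(\beta)$.

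For (i), Lemma 11 shows that $\operatorname{Tr}(\mathrm{pr}_\perp F^{-1})=O(\beta)$, while $\operatorname{Tr}F^{-1}=\Theta(\beta^3)$. Hence $F^{-1}/\operatorname{Tr}F^{-1}\to V\otimes V/\|V\|^2$. The matrix $V$ has a nonzero $2\times2$ minor, so $F_{\beta V}^{-1}$ violates one of the identities (1) for large $\beta$.

Since the inputs are bounded, $W\mapsto F_W^{-1}$ is real analytic on $\mathbb R^{m\times n}$. That identity therefore holds only on a null set of $W$. Outside this set, $F_W^{-1}\notin\mathcal K_1$. □

### Auxiliary lemmas

**Lemma 10.** *Under the assumptions of Section 5, the posteriors are almost surely regular with information $F_{W^*}$. The prior induced by i.i.d. centred Gaussian weights with hidden widths at least $m$ has a positive continuous density near every matrix of rank $m$.*

*Proof.* The log-likelihood $\ell_N$ is concave. By the uniform law of large numbers, $\ell_N/N$ and its Hessian almost surely converge uniformly on compact sets. The limit of $\ell_N/N$ has its unique maximum at $W^*$, and that of the Hessian is $-F_W$. A maximiser $\hat W_N$ therefore exists eventually and converges to $W^*$.

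By Taylor's theorem,
$$g_N(z):=\ell_N(\hat W_N+z/\sqrt N)-\ell_N(\hat W_N)\to-\tfrac12\langle z,F_{W^*}z\rangle$$
uniformly on balls. For small fixed $c,\rho>0$ and all large $N$, local strong concavity and global concavity give
$$g_N(z)\le-c\min\big(\|z\|^2,\rho\sqrt N\|z\|\big).$$

The measure $\pi_N$ is proportional to $e^{g_N}$ times the rescaled prior, which we normalise to have total mass $N^{d/2}$. On $\|z\|\le\rho\sqrt N$, this rescaled prior has a bounded density, converging uniformly on balls to a positive constant. The remaining region contributes at most $N^{d/2}e^{-c\rho^2N/2}$ to the integral of $e^{\|z\|+g_N(z)}$, for large $N$. Dominated convergence gives both regularity conditions.

For the second assertion, condition on $W_2,\dots,W_L$. The columns of $W$ are then i.i.d. $\mathcal N(0,S)$, with $S\succ0$ almost surely. The conditional density is a constant times
$$(\det S)^{-n/2}\exp\big(-\tfrac12\operatorname{Tr}(S^{-1}WW^\top)\big).$$
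It is positive and continuous, and is bounded uniformly in $S$ on each set $\{WW^\top\succeq cI\}$. Averaging over $S$ completes the proof. □

**Lemma 11.** *If $V$ has rank $m$, then for all $\beta\ge1$,*
$$c\,(\beta^{-1}\mathrm{pr}_\perp+\beta^{-3}\mathrm{pr}_V)\preceq F_{\beta V}\preceq C\,(\beta^{-1}\mathrm{pr}_\perp+\beta^{-3}\mathrm{pr}_V).$$

*Proof.* Write $F=F_{\beta V}$. We have $p_kp_l\le\exp(-\beta|(v_k-v_l)^\top x|)$, and $(v_k-v_l)^\top x$ has a bounded density. Since $x$ is bounded, (13) gives
$$\langle A,FA\rangle\le C\beta^{-1}\|A\|^2,\qquad\langle V,FV\rangle\le C\beta^{-3}.$$
Splitting $A$ into its two projections proves the upper bound.

For the lower bound, fix $k<l$, and let $e$ be the unit vector along $v_k-v_l$. The map $x\mapsto Vx$ is onto. There is therefore a point of $e^\perp$, arbitrarily close to the origin, at which the logits of $k$ and $l$ exceed all the others. Choose a ball $\mathcal B\subset e^\perp$ around this point, and $\eta>0$, such that this remains true on the cylinder $\{x'+se:x'\in\mathcal B,\ |s|\le\eta\}$. We may also take the input density to be bounded away from zero there.

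On the part of the cylinder with $|s|\le\eta/\beta$, we have $p_kp_l\ge c$. Put $b=a_k-a_l$ and integrate $(b^\top x)^2$ over this part. The cross term vanishes by symmetry in $s$. The $(k,l)$ term of (13) is thus at least
$$c\beta^{-1}\int_{\mathcal B}(b^\top x')^2\,\mathrm dx'+c\beta^{-3}(b^\top e)^2\ \ge\ c'\big(\beta^{-1}\operatorname{dist}(b,\mathbb Re)^2+\beta^{-3}\|b\|^2\big).$$

Finally, consider the quadratic form $\sum_{k<l}\operatorname{dist}(a_k-a_l,\mathbb R(v_k-v_l))^2$. If it vanishes, the terms with $k=0$ give $a_l=\lambda_lv_l$ for some scalars $\lambda_l$. The other terms and the linear independence of the $v_l$ force all $\lambda_l$ to coincide. The kernel of the form is therefore $\mathbb RV$, so the form is at least $c\|\mathrm{pr}_\perp A\|^2$. Summing over the pairs completes the proof. □
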